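# Shared Standbys across Availability Zones: A Square-Root Approximation Threshold for Resource Dimensioning and Placement

Claude

*Autonomous unpublished manuscript*

***Abstract*—Stateful edge services can be protected cheaply by hot standbys that share spare cores. The known logarithmic approximation for minimum-energy dimensioning and placement of such services lets a standby sit at the location of its primary. We study the problem when the two must lie in different availability zones, with spare capacity sized for one node failure and with arbitrary node energies. Let $\omega$ be the largest number of services that one node can run, let $\Delta$ be the largest number eligible for one node, and let $M=\max\{\sqrt\omega,\ln\Delta\}$. We give a deterministic $(1+o(1))M$-approximation. It also handles heterogeneous integer core demands with polynomially bounded capacities and, for constant $\omega$, any monotone schedulability test. We prove that the ratio $(\sqrt3/2-\varepsilon)M$ is NP-hard whenever $M$ is large and $\Delta\ge\exp(\omega^\varepsilon)$, already with two zones and unit demands. No ratio polylogarithmic in the number $n$ of services is possible unless P = NP. The hardness persists if latency bounds may be exceeded by any factor below three. For unit demands and shortest-path latencies, allowing a factor of three for the standbys alone restores an $O(\log n)$ ratio.**

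## I. Introduction

An operator of a mobile edge cloud that promises resilience must decide how many servers to install, where to install them, and where to run each copy of each service. Running every protected service twice is simple but expensive. A hot standby is cheaper, because it needs a core only after its primary has failed. One spare core can therefore protect many services, provided that their primaries run on different nodes.

Zhao and Dán [1] formalized this as the resource dimensioning and placement (RDP) problem and gave an $O(\log n)$-approximation for $n$ services. Their guarantee rests on a fallback: when the standbys of a node fit nowhere else, they go to an identical node at the same location. Both copies of the state may then be lost in one local incident. The usual remedy is to require that the copies lie in different availability zones, or in separate primary and backup pools. Either rule removes the fallback. This raises the question of whether near-optimal dimensioning remains possible.

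In this paper we show that it does not, and we determine how much is lost. We keep the single node failure criterion of [1] and add zone separation. Let $\omega$ be the largest number of services that a node can run together, let $\Delta\le n$ be the largest number of services eligible for a node, and let $M=\max\{\sqrt\omega,\ln\Delta\}$. We prove three results.

1. **Hardness (Theorem 1).** For large $\omega$ it is NP-hard to approximate the minimum energy within $(\sqrt3/2-\varepsilon)\sqrt\omega$. This holds with two zones, unit demands and $\ln\Delta\le\omega^\varepsilon$, when node energies are arbitrary. Every ratio polylogarithmic in $n$ is NP-hard as well.
2. **A nearly matching algorithm (Theorem 2).** The ratio $M+O(\sqrt{M\log 2M})$ is achievable in deterministic polynomial time. The algorithm allows heterogeneous core demands with polynomially bounded capacities and arbitrary eligibility lists. For constant $\omega$ it allows any monotone schedulability test. Such extensions were posed as future work in [1].
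3. **A sharp latency threshold (Theorems 1 and 3).** The hardness remains if every latency bound may be exceeded by a factor $\lambda<3$. In the demand and latency model of [1], a factor of exactly three, used only after a failover, gives an $O(\log n)$-approximation.

The factor $\sqrt\omega$ comes from the interaction of two features. Sharing without zones has a logarithmic approximation [1], and so do zones without sharing (Section V-C). When both are present, the planner must find groups of services that fit on one node and can also fail over to different spare cores. Finding such groups is hard.

Section II discusses earlier work and Section III defines the problem. Section IV proves the lower bounds, Section V gives the approximation algorithm, and Section VI treats latency slack. Section VII concludes.

## II. Related Work

The closest work is [1], from which we take the service classes, the sharing constraint and the objective. It proves NP-hardness through set cover and gives a ratio of three times a harmonic number. Couto et al. [2] share backup servers among sites that fail independently and solve the resulting integer program. Kanizo et al. [3] assign network functions to a given pool of backup servers. Fault-tolerant placement of stateful and of time-critical services is studied in [4], [5]. Li and Tang [6] give online algorithms for packing primaries and standbys into identical bins, without latency restrictions. We know of no earlier tight approximability result for joint dimensioning and placement with separated, shared standbys.

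Fault-tolerant facility location has constant-factor approximations for metric costs [7]–[9], but those models have no capacity shared between failure scenarios. In set cover by pairs [10], the input lists the pairs of facilities that may serve each client. Johnson et al. [11] show that this problem has no $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial algorithms. Their reduction writes label constraints into the lists of pairs. In our problem *every* two eligible nodes in different zones form an allowed pair, so label consistency has to be enforced by competition for spare cores.

We build on several known methods. The spare nodes in our reduction form a set cover instance in the style of Lund and Yannakakis [12] and Feige [13], and we use an agreement argument as in Moshkovitz [14]. The coordinate sets are designs in the sense of Nisan and Wigderson [15]. The new ingredients are hosts indexed by subcubes and a quadratic bound on their load. The algorithms use rounding with alteration [16], filtering [17], and the three-hop argument familiar from bottleneck problems [18].

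## III. System Model and Problem Formulation

### A. Infrastructure

A *kind* $i$ is a location together with a hardware type that may be installed there. Any number of nodes of each kind may be opened. The locations are partitioned into zones, and $Z(i)$ is the zone of kind $i$.

There is a set $\mathcal F$ of $n$ services. Each kind has a family $\mathcal I_i$ of sets of services that one node can run together. The family contains $\emptyset$ and is closed under taking subsets. Service $f$ is *eligible* for $i$ if $\{f\}\in\mathcal I_i$. We consider three models.

- **Unit model** (as in [1]). Kind $i$ has $\omega_i$ cores, and $P\in\mathcal I_i$ if and only if $|P|\le\omega_i$ and $d_{f,i}\le D_f$ for all $f\in P$. Here $D_f$ is the latency bound of $f$. The latency $d_{f,i}$ is the nonnegative access latency of $f$ plus the distance from its base station to the location of $i$ in an undirected backhaul graph.
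- **Heterogeneous model.** Eligibility lists are arbitrary, and $f$ needs a positive integer number $s_{f,i}$ of cores on kind $i$. A set of eligible services belongs to $\mathcal I_i$ if and only if its total demand is at most $\omega_i$. Capacities are polynomially bounded.
- **General model.** Membership in $\mathcal I_i$ is decided by an arbitrary polynomial time test.

We write $\omega$ for the largest size of a set in any $\mathcal I_i$, and $\Delta$ for the largest number of services eligible for one kind. Thus $1\le\omega\le\Delta\le n$.

### B. Services and Placement

As in [1], there are three service classes. A stateless service $f\in\mathcal F_l$ needs one active copy. A critical service $f\in\mathcal F_h$ needs two active copies. A stateful service $f\in\mathcal F_n$ needs one active copy and one standby. We require that **the two copies of a service lie in different zones**. Every service is assumed to be eligible in as many zones as it has copies, so that a solution exists.

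For a node $w$ of kind $i(w)$, let $A_w$ be the set of services active on $w$. Let $S_{w',w}$ be the set of services that are active on $w'$ and have their standby on $w$. The placement must tolerate the failure of any one node:

$$A_w\cup S_{w',w}\in\mathcal I_{i(w)}\qquad\text{for all open nodes }w,w'. \tag{1}$$

The state of a protected service thus survives the loss of a zone, while capacity for immediate takeover is reserved for the loss of a node.

### C. Energy and Problem Formulation

A node of kind $i$ consumes base energy $p_i\ge0$, and a further $p_{f,i}\ge0$ for each active service $f$. The *zoned RDP* (ZRDP) problem is to open nodes and place all copies, subject to zone separation and (1), so as to minimize

$$E=\sum_w\Big(p_{i(w)}+\sum_{f\in A_w}p_{f,i(w)}\Big).$$

We denote the minimum by $\mathrm{Opt}$. For stateful services, separate primary and backup pools are the special case of two zones with prohibitive execution energy in one of them.

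## IV. Complexity Analysis

We reduce from the following problem.

**Label cover (LC).** An instance consists of a bipartite multigraph $(U,V,\mathcal E)$ without isolated vertices, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The *value* is the largest fraction of edges that a labeling satisfies.

We use three published results.

- **(F1)** [13], [19], [20]. There is a constant $\delta>0$ such that, for every $\ell\ge1$, a 3SAT formula of size $m$ can be mapped in time $m^{O(\ell)}$ to an LC instance with degrees and alphabet size $2^{O(\ell)}$. Its value is $1$ if the formula is satisfiable and at most $2^{-\delta\ell}$ otherwise.
- **(F2)** [21, Corollary 1.4]. For every $c>0$, it is NP-hard to distinguish value $1$ from value at most $(\log m)^{-c}$ in LC instances of size $m$ with alphabet size at most $m$.
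- **(F3)** [22]. Set cover with sets of size at most $\Delta$ is NP-hard to approximate within $\ln\Delta-O(\ln\ln\Delta)$.

### A. Construction

We use one-core *spare* nodes and $\omega$-core *host* nodes. A satisfying labeling lets us fill the hosts with services that all reach different spare nodes, at total energy about $2$. If the LC value is small, the services on a host reach almost the same spare nodes. Spending $\beta$ on spare nodes then allows only about $\beta$ services per host, and the total energy is of order $\beta+\omega/\beta$.

**Parameters.** Fix an integer $\omega\ge256$. Let $r=\lceil2\log_2\omega\rceil$, $T=\{0,1\}^r$ and $R=2^r$, so that $\omega^2\le R<2\omega^2$. Let $G$ be a power of two. Let $\mathcal C\subseteq[\gamma]^r$ be a code with $R^5$ words, any two of which agree in at most $a$ positions. We choose $G$, $\gamma$ and $a$ in Section IV-C. Put

$$N=Gr\gamma,\qquad B=\sum_{k\le a}\binom rk,\qquad \theta=B\sqrt{2^a/G}.$$

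**Windows.** Index the coordinates of $\{0,1\}^N$ by $[G]\times[r]\times[\gamma]$. Each $g\in[G]$ and $c\in\mathcal C$ define a *window* $W=\{(g,k,c_k):k\in[r]\}$ in *bank* $g$. There are $GR^5$ windows. Windows in different banks are disjoint, and distinct windows in one bank share at most $a$ coordinates. For $x\in\{0,1\}^N$, let $x_W\in T$ be its restriction to $W$, ordered by $k$.

**Normalization.** Let $q$ be the least power of two that is at least $R$ and at least every degree in $V$. Replace each $v\in V$ by $\deg(v)$ copies. Give each copy exactly $q$ edges, by repeating each edge of $v$ either $\lfloor q/\deg v\rfloor$ or $\lceil q/\deg v\rceil$ times.

This preserves value $1$. It at most doubles the value, because $\lceil q/\deg v\rceil\le2q/\deg v$ and $v$ can take the label of its best copy. Degrees in $U$ grow by a factor of at most $2q$. From now on $(U,V,\mathcal E)$ is the normalized instance.

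**Blocks.** Identify the edges at each $v\in V$ with the field $\mathbb F_q$, and identify $T$ with a subset of $\mathbb F_q$. Each of the $q^2$ affine maps $\varphi$ of $\mathbb F_q$ then assigns an edge $\varphi(t)$ at $v$ to every $t\in T$. For a random $\varphi$ these edges are uniform and pairwise independent.

Let $\mathcal H$ be a family of maps from $\Sigma$ to the windows whose values are uniform and pairwise independent. Truncated affine maps of a binary field give such a family, of size at most $(2\max\{|\Sigma|,GR^5\})^2$.

A *block* is a triple $\tau=(v,\varphi,h)$ with $h\in\mathcal H$. Within a block, $u_t$ denotes the endpoint of $\varphi(t)$ in $U$.

**Services and kinds.** There is one stateful service $(\tau,x)$ for every block $\tau$ and every $x\in\{0,1\}^N$. Hence

$$n=|\mathcal E|\,q\,|\mathcal H|\,2^N\ge|\mathcal E|R^2. \tag{2}$$

All execution energies are zero. The kinds are as follows.

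- Zone 1 has a *host kind* $(\tau,W,Q)$ for every block $\tau$, window $W$, and subcube $Q$ obtained by fixing all coordinates outside $W$. It has $\omega$ cores and base energy $\omega/n$. The $R$ services $(\tau,x)$ with $x\in Q$ are eligible for it.
- Zone 2 has a *spare kind* $(u,t,\sigma)$ for every $u\in U$, $t\in T$ and $\sigma\in\Sigma$. It has one core and base energy $\deg(u)/(R|\mathcal E|)$. Service $((v,\varphi,h),x)$ is eligible for it if $u=u_t$, the label $j=\pi_{\varphi(t)}(\sigma)$ is defined, and $x_{h(j)}=t$.

**Backhaul.** Each service has its own base station, zero access latency and $D_f=1$. Each kind has its own location. A link of latency $1$ joins every eligible pair. The graph is bipartite, so every other service–kind pair has latency at least $3$.

The construction takes time polynomial in $2^N$ and the size of the LC instance.

### B. Energy of the Constructed Instance

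**Lemma 1.** *If the LC value is $1$, then $\mathrm{Opt}\le2+1/\omega$.*

*Proof.* Let $\chi$ be a satisfying labeling. Open one node of kind $(u,t,\chi(u))$ for every $u$ and $t$. These nodes have total energy $1$.

For each block $\tau=(v,\varphi,h)$ take $W=h(\chi(v))$. For each subcube $Q$ of this window, open $\lceil R/\omega\rceil$ nodes of kind $(\tau,W,Q)$ and run its $R$ services on them. The hosts have total energy $(n/R)\lceil R/\omega\rceil(\omega/n)\le1+1/\omega$.

Place the standby of $(\tau,x)$ on the node of kind $(u_t,t,\chi(u_t))$, where $t=x_W$. The service is eligible there because $\chi$ satisfies $\varphi(t)$. The services of one subcube have different values of $t$, so they use different spare nodes and (1) holds. □

For the next three lemmas, assume that the LC value before normalization is at most $\omega^{-15}$. After normalization it is at most $2\omega^{-15}\le R^{-7}$. Fix a feasible solution with host energy $\alpha$ and spare energy $\beta$, where $\alpha+\beta\le2\sqrt\omega$. Let $\mu(u,t,\sigma)$ be the number of its nodes of kind $(u,t,\sigma)$.

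For a block $\tau$, the *group* $(t,j)$ consists of the open nodes of the kinds $(u_t,t,\sigma)$ with $\pi_{\varphi(t)}(\sigma)=j$. Let $\mu_\tau(t,j)$ be its size. Service $(\tau,x)$ is eligible for the nodes of this group exactly when $x_{h(j)}=t$, and it is eligible for no spare node outside the groups of $\tau$. Define

$$\beta_\tau=\frac1R\sum_{t,\sigma}\mu(u_t,t,\sigma).$$

Then $\sum_{t,j}\mu_\tau(t,j)\le R\beta_\tau$, and neither $\mu_\tau$ nor $\beta_\tau$ depends on $h$. For a uniformly random block, each $\varphi(t)$ is uniform in $\mathcal E$. Therefore $\mathbb E\beta_\tau=\beta$.

Call a block *clean* if its nonempty groups $(t,j)$ have pairwise different windows $h(j)$.

**Lemma 2.** *At most a fraction $2/\omega$ of the blocks are not clean.*

*Proof.* By Markov's inequality, $\Pr[\beta_\tau>R]\le\beta/R\le1/\omega$. If $\beta_\tau\le R$, there are at most $R^2$ nonempty groups. In that case each list $L(u_t,t)$ also has at most $R^2$ elements, where $L(u,t)=\{\sigma:\mu(u,t,\sigma)>0\}$. Such a block can fail to be clean in two ways.

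First, two nonempty groups may have the same label. Fix $t\ne t'$. Let $\xi$ be the probability that $\beta_\tau\le R$ and that $(t,j)$ and $(t',j)$ are both nonempty for some $j$. Consider the following random labeling.

- Each $u\in U$ takes a uniform element of $L(u,t)$.
- Each $v\in V$ independently draws a uniform incident edge $e'=(u',v)$ and a uniform $\sigma'\in L(u',t')$, and takes the label $\pi_{e'}(\sigma')$.

Whenever a choice is undefined, an arbitrary label is used. A uniform edge $e$, together with the edge $e'$ drawn by its endpoint in $V$, is distributed as $(\varphi(t),\varphi(t'))$. The expected fraction of satisfied edges is thus at least $\xi/R^4$, which gives $\xi\le R^{-3}$. The union over all $t\ne t'$ has probability at most $1/R$.

Second, two different labels of nonempty groups may receive the same window. The groups do not depend on $h$, so this has probability at most $R^4/R^5$. The total is at most $1/\omega+2/R\le2/\omega$. □

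We now assign a weight to every service $f=(\tau,x)$. Let $c(f)$ be the number of open spare nodes for which $f$ is eligible. A group $(t,j)$ of $\tau$ is *near* $f$ if $x_{h(j)}$ and $t$ differ in at most $a$ positions. Let

$$X(f)=\sum\mu_\tau(t,j)\,\mu_\tau(t',j'),$$

where the sum is over ordered pairs of groups that are both near $f$ and whose windows are different but lie in the same bank. The weight of $f$ is

$$\psi(f)=c(f)+\sqrt{X(f)}+1.$$

The next two lemmas show that the average weight is small, whereas a heavily loaded host needs services of large weight.

**Lemma 3.** $\sum_f\psi(f)\le n\big((1+\theta)\beta+1\big)$.

*Proof.* Fix $(v,\varphi)$, and draw $h$ and $x$ uniformly. Each $x_{h(j)}$ is uniform in $T$, so $\mathbb E\,c(f)\le\beta_\tau$.

Two groups with the same label do not contribute to $X(f)$. Two groups with different labels receive the same bank with probability $1/G$. If their windows differ, the windows together contain at least $2r-a$ coordinates. Any prescribed pair of restrictions then has probability at most $2^a/R^2$, so both groups are near $f$ with probability at most $B^22^a/R^2$. Hence

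$$\mathbb E\,X(f)\le(R\beta_\tau)^2\cdot\frac{B^22^a}{GR^2}=\theta^2\beta_\tau^2 .$$

Jensen's inequality gives $\mathbb E\sqrt{X(f)}\le\theta\beta_\tau$. Averaging over $(v,\varphi)$ proves the claim. □

**Lemma 4.** *If a host node $w$ of a clean block runs $\nu$ services, then $\sum_{f\in A_w}\psi(f)\ge\frac34\nu^2$.*

*Proof.* Let $w$ have kind $(\tau,W,Q)$. By zone separation and (1), its services have their standbys on $\nu$ different spare nodes. Classify the services by the group $(t,j)$ that contains this spare node.

*Case 1: $h(j)$ is not in the bank of $W$.* Suppose that $\nu_0$ services fall in this case. The restriction $x_{h(j)}$ is constant on $Q$. Every service of $w$ is therefore eligible for all these $\nu_0$ spare nodes.

*Case 2: $h(j)=W$.* Since the block is clean, there is at most one such nonempty group. Only one $x\in Q$ has $x_W=t$. At most one service falls in this case.

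*Case 3: $h(j)\ne W$ is in the bank of $W$.* Let $\nu_1\ge\nu_2\ge\cdots$ be the numbers of services of $w$ that use the individual groups of this case, with $\nu_1=0$ if there are none. Each $\nu_k$ is at most the size of its group.

For a group that is used, some $x\in Q$ has $x_{h(j)}=t$. Since $|h(j)\cap W|\le a$, the group is near every service of $w$. These groups have different windows in one bank. So every $f\in A_w$ satisfies

$$X(f)\ge\sum_{\substack{k,k'\ge1\\k\ne k'}}\nu_k\nu_{k'}\ge\Big(\sum_{k\ge2}\nu_k\Big)^2,$$

where the second inequality uses $\nu_k^2\le\nu_1\nu_k$.

Combining the cases, every $f\in A_w$ has $\psi(f)\ge\nu_0+\sum_{k\ge2}\nu_k+1\ge\nu-\nu_1$. The $\nu_1$ services that use the first group of Case 3 are eligible for all nodes of that group. They have $c(f)\ge\nu_0+\nu_1$, and hence $\psi(f)\ge\nu$. Consequently

$$\sum_{f\in A_w}\psi(f)\ge(\nu-\nu_1)^2+\nu_1\nu=\tfrac34\nu^2+\big(\tfrac\nu2-\nu_1\big)^2. \qquad\square$$

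**Proposition 1.** *If the LC value before normalization is at most $\omega^{-15}$, then*

$$\mathrm{Opt}\ge\sqrt{\frac{3\omega}{1+\theta}}-2.$$

*Proof.* We may assume $\mathrm{Opt}\le2\sqrt\omega$, so Lemmas 2–4 apply to an optimal solution. By (2), it has at most $\beta R|\mathcal E|\le\beta n/R\le n/\omega$ spare nodes. Each of them runs at most one active service. By Lemma 2, at least $(1-3/\omega)n$ services are therefore active on hosts of clean blocks.

There are $\alpha n/\omega$ host nodes in total. Lemmas 3 and 4 and the Cauchy–Schwarz inequality give

$$n\big((1+\theta)\beta+1\big)\ge\frac34\cdot\frac{(1-3/\omega)^2n^2}{\alpha n/\omega}.$$

It follows that $\alpha(\beta+1)\ge\frac34(1-3/\omega)^2\,\omega/(1+\theta)$. Hence

$$\alpha+\beta+1\ge2\sqrt{\alpha(\beta+1)}\ge\Big(1-\frac3\omega\Big)\sqrt{\frac{3\omega}{1+\theta}}\ge\sqrt{\frac{3\omega}{1+\theta}}-1. \qquad\square$$

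### C. Inapproximability

**Theorem 1.** *Let $0<\varepsilon<1/2$. Consider ZRDP in the unit model with two zones, only stateful services and no execution energy.*

*(a) For every sufficiently large constant $\omega$, the ratio $(\sqrt3/2-\varepsilon)\sqrt\omega$ is NP-hard on instances with $\Delta\le\exp(\omega^\varepsilon)$. The ratio $\omega^{1/2-\varepsilon}$ is NP-hard on instances with $\Delta\le\omega^C$, where $C$ depends only on $\varepsilon$.*

*(b) For every $c>0$, the ratio $(\sqrt3/2-\varepsilon)\sqrt\omega$ is NP-hard on instances with $\omega=\lceil\ln^cn\rceil$. In particular, every ratio polylogarithmic in $n$ is NP-hard.*

*(c) There is no polynomial time $2^{\log^{1-\varepsilon}n}$-approximation unless NP has quasi-polynomial time algorithms.*

*(d) For every sufficiently large constant $\Delta$, the ratio $(1-\varepsilon)\ln\Delta$ is NP-hard, even if $\omega=1$.*

*All statements remain true if the algorithm may use latencies up to $\lambda D_f$ for some $\lambda<3$, while $\mathrm{Opt}$ respects $D_f$.*

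*Proof.* Lemma 1 and Proposition 1 give the gap

$$\frac{\sqrt{3\omega/(1+\theta)}-2}{2+1/\omega}. \tag{3}$$

We use two choices of the parameters.

*Choice A.* Fix an integer $a\ge1$ and let $\omega$ be large. Let $\gamma$ be the least power of two that is at least $\max\{r,R^{5/a}\}$. Evaluate the polynomials of degree at most $a$ over $\mathbb F_\gamma$ at $r$ points. This gives at least $R^5$ words that pairwise agree in at most $a$ positions, and we keep $R^5$ of them.

Let $G$ be the least power of two that is at least $r2^aB^2$. Then $\theta\le r^{-1/2}$, so (3) is $(\sqrt3/2-o(1))\sqrt\omega$. Since $B\le(r+1)^a$, the number $G$ is polylogarithmic in $\omega$, and $N\le\omega^{11/a}$ for large $\omega$.

*Choice B.* Fix $0<\eta<1/2$, and let $G=1$, $a=\lfloor\eta r\rfloor$ and $\gamma=\lceil64^{1/\eta}\rceil$. At most $2^r\gamma^{(1-\eta)r}$ words agree with a given word in more than $a$ positions. Greedy selection therefore finds $(\gamma^\eta/2)^r\ge R^5$ suitable words, in time polynomial in $\omega$.

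Here $2^N=R^\gamma$ is polynomial in $\omega$. Moreover $\theta\le R^{\mathrm h(\eta)+\eta/2}$, where $\mathrm h$ is the binary entropy function. For small $\eta$ and large $\omega$, the gap (3) exceeds $\omega^{1/2-\varepsilon}$.

(a) Apply (F1) with $\ell=\lceil15\delta^{-1}\log_2\omega\rceil$. All degrees, $q$ and $|\Sigma|$ are then $\omega^{O(1)}$, and the reduction is polynomial for constant $\omega$. A host kind has $R$ eligible services. A spare kind $(u,t,\sigma)$ has eligible services in at most $\deg(u)\,q\,|\mathcal H|$ blocks. Thus $\Delta\le(\omega G)^{O(1)}2^N$. Choice A with $a\ge12/\varepsilon$ proves the first claim, and Choice B proves the second.

(b) Apply (F2) with exponent $16c$, and use Choice A with $a\ge22c$. Whenever $\omega=O(\ln^cm)$ and $m$ is large, we have $2^N\le m$ and $(\log m)^{-16c}\le\omega^{-15}$. The construction then takes polynomial time and has at most $m^{C_0}$ services, for an absolute integer constant $C_0$. Take $\omega=\lceil\ln^c(m^{C_0})\rceil$. Pad the instance to exactly $m^{C_0}$ services, giving each added service a private one-core kind of zero energy in each zone.

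(c) Let $\omega=2^{\lceil\log^Cm\rceil}$, apply (F1) as in (a), and use Choice B with gap at least $\omega^{1/4}$. The running time and $n$ are at most $2^{O(\log^{C+1}m)}$. If the constant $C$ satisfies $(C+1)(1-\varepsilon)<C$, the gap exceeds $2^{\log^{1-\varepsilon}n}$ for large $m$.

(d) Take a set cover instance from (F3). Each element becomes a stateful service with a private one-core kind of zero energy in zone 1. Each set becomes a one-core kind of energy $1$ in zone 2, for which its elements are eligible. Build the backhaul as before. The zone 2 nodes of any solution form a cover, and any cover yields a solution of the same cost.

In all these instances an ineligible pair has latency at least $3D_f$. A factor $\lambda<3$ therefore creates no new solutions. □

The solution in Lemma 1 runs no active copy in zone 2. It also survives the loss of a whole location, since all services of a subcube use different spare nodes. Proposition 1 remains valid under any further constraint. Parts (a)–(c) thus also hold for separate primary and backup pools, whether a single node or a single location may fail.

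## V. Approximation Algorithm based on Configuration Sampling

The algorithm does not try to find well-filled nodes. It opens about $M$ times a fractional solution and puts at most $\lceil\sqrt\omega\rceil$ stateful services on each node. Almost every service then has enough candidates for its standby to avoid all other services of its node.

### A. A Covering Relaxation

A *configuration* is a pair $C=(i,P)$ with $P\in\mathcal I_i$. Its zone is $Z(C)=Z(i)$ and its cost is $p(C)=p_i+\sum_{f\in P}p_{f,i}$. It *contains* $f$, written $C\ni f$, if $f\in P$. It *supports* $f$ if $P\cup\{f\}\in\mathcal I_i$. In particular, it supports every service that it contains.

We minimize $\sum_Cp(C)x_C$ over $x\ge0$ subject to

$$\sum_{C\ni f}x_C\ge1\qquad\forall f\in\mathcal F_l\cup\mathcal F_n, \tag{4}$$

$$\sum_{C\ni f,\ Z(C)\ne z}x_C\ge1\qquad\forall f\in\mathcal F_h,\ \forall z, \tag{5}$$

$$\sum_{C\text{ supports }f,\ Z(C)\ne z}x_C\ge1\qquad\forall f\in\mathcal F_n,\ \forall z. \tag{6}$$

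**Lemma 5.** *This linear program (LP) has value at most $\mathrm{Opt}$. An optimal solution with polynomial support and $x\le1$ can be computed in polynomial time in the unit and heterogeneous models, and in the general model with constant $\omega$.*

*Proof.* Let $x_C$ count the nodes $w$ of an optimal solution with $(i(w),A_w)=C$. A stateful service is supported by its active node and, by (1), by its standby node. The two copies of a service lie in different zones, so (4)–(6) hold. Truncating the variables at $1$ preserves feasibility.

For constant $\omega$ the LP has polynomial size. Otherwise it suffices to separate the dual [23]. For each kind $i$ we must maximize

$$\sum_{f\in P}y_f+\sum_{f\text{ supported by }(i,P)}y'_f$$

over $P\in\mathcal I_i$, for given rational weights $y,y'$. In the heterogeneous model, enumerate the total demand $L$ of $P$. Eligible services with $s_{f,i}\le\omega_i-L$ are always supported. All others are supported only if they belong to $P$. What remains is a knapsack problem with total demand exactly $L$, which dynamic programming solves. The unit model, with capacities truncated at $n$, is a special case. □

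A union bound over the zones would make the ratio depend on their number. The next lemma avoids this. Its proof is in the appendix.

**Lemma 6.** *Suppose that nodes are opened independently, and that for every zone the expected number opened outside it is at least $\kappa>0$. Let $Y$ be the minimum over the zones $z$ of the number opened outside $z$. Then, for $0\le M\le\kappa$,*

$$\Pr[Y=0]\le(2\kappa+1)e^{-\kappa},\qquad\Pr[Y\le M]\le(2\kappa+1)e^{-(\kappa-M)^2/(2\kappa)}.$$

### B. Approximation Algorithm

Let $M=\max\{\sqrt\omega,\ln\Delta\}$, $s=\lceil\sqrt\omega\rceil$ and $\Lambda=6\ln(2M)$. Choose an integer $\kappa$ with

$$(\sqrt M+\sqrt\Lambda)^2\le\kappa\le(\sqrt M+\sqrt\Lambda)^2+2.$$

The algorithm first samples nodes, each labeled by a configuration. For the sampled nodes we define the following counts.

- For $f\in\mathcal F_l\cup\mathcal F_n$, $Y_f$ is the number of nodes that contain $f$.
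- For $f\in\mathcal F_h$, $Y_f$ is the minimum over $z$ of the number of nodes outside $z$ that contain $f$.
- For $f\in\mathcal F_n$, $Y'_f$ is the minimum over $z$ of the number of nodes outside $z$ that support $f$. For other services, $Y'_f=\infty$.

Let $o_f$ be the minimum energy needed to serve $f$ alone. Let $a_f$ be the minimum of $p_i+p_{f,i}$ over the kinds for which $f$ is eligible. Both are found by enumeration.

**Algorithm 1: Sampling and repair**

1. Solve the LP. Create $\kappa$ candidate nodes for each configuration $C$ in the support, and open each independently with probability $x_C$.
2. Serve every $f$ with $\min\{Y_f,Y'_f\}=0$ on private nodes, at energy $o_f$.
3. Place the remaining stateless and critical services on sampled nodes that contain them, using two zones for each critical service.
4. Run every remaining stateful $f$ with $\min\{Y_f,Y'_f\}<s$ on a private node, at energy $a_f$. Put its standby on a sampled node in another zone that supports it.
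5. Assign the other stateful services to sampled nodes that contain them, with at most $s$ of them per node.
6. For each sampled node $w$, put the standbys of its stateful services on pairwise different sampled nodes that support them and lie outside the zone of $w$.

**Proposition 2.** *Every step can be carried out in polynomial time, and the result is always feasible.*

*Proof.* Steps 3 and 4 are possible because the relevant counts are positive.

In Step 5, every service is contained in at least $s$ sampled nodes, and each node contains at most $\omega\le s^2$ services. Any $k$ of these services are therefore contained in at least $k/s$ nodes altogether. By Hall's theorem the assignment exists, and a matching algorithm finds it.

In Step 6, a node has at most $s$ stateful services, and each has at least $s$ candidates. A greedy choice succeeds.

Consider a sampled node $w$ with label $(i,P)$. We have $A_w\subseteq P$. Each set $S_{w',w}$ is empty or consists of one service supported by $(i,P)$. Since $\mathcal I_i$ is closed under subsets, (1) holds. A private node holds a single copy of an eligible service. □

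### C. Approximation Ratio Bound

**Theorem 2.** *In the unit and heterogeneous models, and in the general model with constant $\omega$, a deterministic polynomial time algorithm computes a solution of ZRDP with*

$$E\le\Big(\big(\sqrt M+\sqrt{6\ln(2M)}\big)^2+6\Big)\mathrm{Opt},\qquad M=\max\{\sqrt\omega,\ln\Delta\}.$$

*Proof.* The energy of Algorithm 1 is at most

$$\Phi=\sum_{\text{sampled nodes}}p(C)+\sum_fo_f\big(\mathbf 1_{Y_f=0}+\mathbf 1_{Y'_f=0}\big)+\sum_{f\in\mathcal F_n}a_f\big(\mathbf 1_{Y_f<s}+\mathbf 1_{Y'_f<s}\big).$$

A node of an optimal solution holds copies of at most $\Delta$ services, of which at most $\omega$ are active. Hence $\sum_fo_f\le\Delta\,\mathrm{Opt}$ and $\sum_{f\in\mathcal F_n}a_f\le\omega\,\mathrm{Opt}$.

A count below $s$ is at most $M$. Apply the Chernoff bound to the counts governed by (4), and Lemma 6 to those governed by (5) and (6). With Lemma 5 this gives

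$$\mathbb E\Phi\le\Big(\kappa+(2\kappa+2)\big(\Delta e^{-\kappa}+\omega e^{-(\kappa-M)^2/(2\kappa)}\big)\Big)\mathrm{Opt}.$$

We bound the remaining terms as follows.

- Since $\kappa\ge M+\Lambda$, we have $\Delta e^{-\kappa}\le(2M)^{-6}$.
- Since $(\kappa-M)/\sqrt\kappa\ge\sqrt\kappa-\sqrt M\ge\sqrt\Lambda$, we have $\omega e^{-(\kappa-M)^2/(2\kappa)}\le M^2(2M)^{-3}$.
- Since $M\ge1$ and $\Lambda\le12M/e$, we have $2\kappa+2\le26M$.

Therefore $\mathbb E\Phi\le(\kappa+4)\mathrm{Opt}$, which is within the stated bound.

To derandomize, decide the candidates one at a time, without increasing the conditional expectation of $\Phi$. Each count is either a sum of independent Bernoulli variables, or such a sum minus its largest zone subtotal. Its conditional distribution can be computed exactly by dynamic programming over the zones, keeping the total and the largest subtotal. Each decision thus takes polynomial time. □

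**Corollary 1.** *For every $0<\varepsilon<1/2$ there is an $M_0$ with the following property. Let $\omega$ and $\Delta$ be positive integers with $\Delta\ge\exp(\omega^\varepsilon)$ and $M=\max\{\sqrt\omega,\ln\Delta\}\ge M_0$. On instances whose parameters are at most $\omega$ and $\Delta$, in each of the three models, the ratio $(1+\varepsilon)M$ is achievable in polynomial time and the ratio $(\sqrt3/2-\varepsilon)M$ is NP-hard.*

*Proof.* Combine Theorem 2 with Theorem 1(a) if $M=\sqrt\omega$, and with Theorem 1(d) otherwise. □

If there are no stateful services, the last sum in $\Phi$ vanishes and $\sum_fo_f\le\omega\,\mathrm{Opt}$. The proof of Theorem 2 then works with $M=\max\{1,\ln\omega\}$. Zone separation with dedicated protection thus has a logarithmic ratio.

## VI. Approximation with Latency Slack

We now show that the condition $\lambda<3$ in Theorem 1(a)–(c) cannot be weakened. Throughout this section we use the unit model. A standby of $f$ may now use any kind in

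$$\mathcal N(f)=\{i:d_{f,i}\le3D_f\}.$$

Active copies, capacities and zones are constrained as before, and $\mathrm{Opt}$ still denotes the optimum without slack.

Fix an order of the stateful services by nondecreasing $D_f$. The *rank* of a stateful service $f$ in a set that contains it is the number of stateful members of the set up to and including $f$. Replace (6) by

$$\sum_{\substack{C=(i,P):\\ i\in\mathcal N(f),\ Z(i)\ne z}}\min\{\omega_i,k\}\,x_C\ \ge\ k\sum_{\substack{C\ni f:\\ f\text{ has rank}\ge k}}x_C\qquad\forall f\in\mathcal F_n,\ k\in[\omega],\ z. \tag{7}$$

**Lemma 7.** *The LP with constraints (4), (5) and (7) has value at most $\mathrm{Opt}$. An optimal solution with polynomial support can be computed in polynomial time.*

*Proof.* Define $x$ from an optimal solution as in Lemma 5, without truncation. Let $f$ be active on node $w$. If its rank in $A_w$ is below $k$, the right side of (7) is zero. Otherwise the right side is $k$, and $w$ has at least $k$ cores. If $z$ is not the zone of $w$, then $w$ alone satisfies (7).

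Suppose that $z$ is the zone of $w$. Let $g$ be one of the first $k$ stateful services on $w$, and let $w'$ be its standby node. Then $D_g\le D_f$, and the triangle inequality gives

$$d_{f,i(w')}\le d_{f,i(w)}+d_{g,i(w)}+d_{g,i(w')}\le3D_f.$$

These standby nodes thus have kinds in $\mathcal N(f)$ and lie outside $z$. They take over $k$ services when $w$ fails, so together they have at least $k$ cores. This proves (7).

Dual separation asks, for each kind $i$, for a set of at most $\omega_i$ eligible services of maximum weight, where the weight of a stateful service depends on its rank. Dynamic programming solves this by scanning the services in order and recording how many services, and how many stateful services, have been chosen. □

We also need two elementary facts, proved in the appendix. The second is the standard greedy bound for multiset multicover; see [24]. We write $H_k$ for the $k$th harmonic number.

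**Lemma 8.** *(i) Suppose that the zones have nonnegative weights, and that the weight outside every zone is at least $\mu>0$. Then the zones can be split in polynomial time into two sides, each of weight at least $\mu/2$.*

*(ii) Consider constraints $\sum_cb_{e,c}y_c\ge k_e$ with integers $0\le b_{e,c}\le k_e$, $k_e\ge1$, and nonnegative costs. Let $K=\sum_ek_e$. From a fractional solution $y\ge0$ one can compute a nonnegative integer solution of cost at most $H_K$ times that of $y$. The time is polynomial in $K$ and the size of the system restricted to the support of $y$.*

**Theorem 3.** *In the unit model, a deterministic polynomial time algorithm computes a solution in which every active copy has latency at most $D_f$, every standby has latency at most $3D_f$, all capacity and zone constraints hold, and*

$$E\le(2H_{2n}+4H_{2n\omega})\,\mathrm{Opt}=O(\log n)\,\mathrm{Opt}.$$

*Proof.* Let $x$ be an optimal solution of the LP in Lemma 7. For a stateful $f$, let $k_f$ be the largest $k$ such that the configurations containing $f$ at rank at least $k$ have $x$-weight at least $1/2$. It exists by (4), and $k_f\le\omega$. By maximality, the configurations containing $f$ at rank at most $k_f$ have weight at least $1/2$.

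*Active copies.* For each critical service, use (5) and Lemma 8(i) to split the zones into two sides. On each side, the configurations containing the service have weight at least $1/2$. Form a set cover instance with the following elements.

- A stateless service gives one element, covered by the configurations that contain it.
- A stateful service $f$ gives one element, covered by those that contain it at rank at most $k_f$.
- A critical service gives one element per side, covered by those on that side that contain it.

The vector $2x$ is a fractional cover. Lemma 8(ii) gives nodes of total cost at most $2H_{2n}\mathrm{Opt}$. Place each active copy on a node that covers its element.

*Spare nodes.* For each stateful $f$, give every zone the weight $\sum\min\{\omega_i,k_f\}x_{(i,P)}$, summed over its configurations with $i\in\mathcal N(f)$. By (7), the weight outside any zone is at least $k_f/2$. Split the zones into two sides, each of weight at least $k_f/4$.

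For each side, require $\sum_i\min\{\omega_i,k_f\}y_i\ge k_f$, where the sum is over the kinds of $\mathcal N(f)$ on that side. The values $y_i=4\sum_Px_{(i,P)}$ satisfy all these constraints. Lemma 8(ii) gives additional, empty nodes of total energy at most $4H_{2n\omega}\mathrm{Opt}$. Every stateful $f$ now has at least $k_f$ spare cores within latency $3D_f$ on each of its two sides.

*Standbys.* For each node $w$, process its stateful services in order. A service $f$ is preceded by fewer than $k_f$ others. On the side of $f$ that does not contain the zone of $w$, choose one of its spare cores that no earlier service of $w$ has chosen. Put the standby of $f$ on the node with that core. When $w$ fails, all its stateful services move to different spare cores, so no capacity is exceeded. □

With arbitrary execution energies the logarithmic order is optimal for any slack, unless P = NP. Indeed, execution energies encode set cover even when all latencies are zero, and [21, Corollary 1.5] applies.

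## VII. Conclusion

Separating shared standbys from their primaries changes the approximability of dimensioning and placement. For large $M=\max\{\sqrt\omega,\ln\Delta\}$ and $\Delta\ge\exp(\omega^\varepsilon)$, the best polynomial time ratio lies between $(\sqrt3/2-o(1))M$ and $(1+o(1))M$, unless P = NP. In the unit model, a service agreement that tolerates three times the latency after a failover restores a logarithmic guarantee, and no smaller factor does.

The gap between the constants $\sqrt3/2$ and $1$ remains open. Our lower bounds are worst-case statements, and they use spare nodes that are far more expensive than hosts. It would be useful to know how the threshold changes for nearly uniform energies or for tree backhauls. Reserving capacity for the loss of an entire zone is a different requirement, which we have not treated.

## Appendix: Proofs of Lemmas 6 and 8

*Proof of Lemma 6.* Lowering opening probabilities can only increase the two probabilities to be bounded. In every zone whose expected count exceeds $\kappa$, lower it to $\kappa$. The hypothesis still holds, because outside a given zone either nothing changed or some zone has expectation $\kappa$. If the total expectation now exceeds $2\kappa$, scale all probabilities so that it equals $2\kappa$. The hypothesis again holds, since each zone contributes at most $\kappa$.

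Suppose that $Y\le M$. Then either no node is open, or a zone with the most open nodes has at least one open node inside and at most $M$ outside. For a fixed zone these two events are independent. The first has probability at most the expected count of the zone. By the Chernoff bound, the second has probability at most $\rho=e^{-(\kappa-M)^2/(2\kappa)}$. The probability that no node is open is also at most $\rho$. Summing over the zones gives $(2\kappa+1)\rho$.

For the event $Y=0$, the same argument applies with $\rho=e^{-\kappa}$. □

*Proof of Lemma 8.* (i) Add zones to the first side until its weight reaches $\mu/2$, and let $z$ be the last zone added. Without $z$, the first side weighs less than $\mu/2$. The weight outside $z$ is at least $\mu$, so the remaining zones weigh at least $\mu/2$.

(ii) Build the integer solution one column at a time. Let $\rho_e\in[0,k_e]$ be the residual requirements, and let $\Psi=\sum_e\rho_e$. Adding column $c$ lowers $\Psi$ by

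$$g_c=\sum_e\min\{b_{e,c},\rho_e\}\ge\sum_e\rho_eb_{e,c}/k_e.$$

Thus $\sum_cy_cg_c\ge\Psi$. While $\Psi>0$, some column in the support of $y$ has $g_c>0$ and cost at most $g_c/\Psi$ times the cost of $y$. Add that column and repeat. There are at most $K$ steps, and the fractions $g_c/\Psi$ sum to at most $H_K$. □
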